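# Smoothed Complexity of Branch and Bound with Nonconvex Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In the worst case, the effort needed to find an exactly feasible solution under nonconvex inequality constraints is unbounded. We show that a small random perturbation of the data removes this difficulty. Consider a problem with $n$ nonconvex variables in a unit cube and $\alpha$BB parameter $L$. Add one random affine function, for instance with Gaussian or uniform coefficients of magnitude $\sigma\le L$, to the objective and to all constraints. A variant of the $\alpha$BB method then returns an exactly feasible $\varepsilon$-minimal solution of the perturbed problem, or proves it infeasible. As $\varepsilon\to0$, the expected number of subdivisions is at most $(86L/\sigma)^{n/2}(\log_2(1/\varepsilon)+O(1))$. No constraint qualification or growth condition is needed, and the numbers of constraints and of convex variables do not enter. If the objective and the $r$ constraints receive independent Gaussian perturbations of magnitude $\tau\le L$, the bound holds with $\sigma=\tau/\sqrt{r+1}$. For $L\ge384\sigma$ and small $\varepsilon$, both bounds are optimal up to a factor $C^n$, where $C$ is an absolute constant. This optimality holds among all $\alpha$BB certificates and all deterministic methods that evaluate functions and derivatives. The main tool is an isolation inequality for the biobjective counterpart of the problem, valid for arbitrary continuous functions on a compact set.

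## 1 Introduction and Motivation

A deterministic global solver should deliver a feasible solution together with a lower bound which shows that this solution is almost optimal. When the constraints are nonconvex, the feasible solution is the more delicate part. We determine how much work both tasks require if the data of the problem carry a little noise.

### 1.1 Feasible Solutions and Multiobjective Counterparts

The $\alpha$BB method [1] computes lower bounds from convex relaxations on boxes. The minimal solutions of these relaxations are natural candidates for upper bounds. Kirst, Stein and Steuermann [11] observed that all candidates may be infeasible, in which case the method never stops.

Eichfelder, Klamroth and Niebling [7] therefore treat the largest constraint value as a second objective. Their filtering branch and bound tracks two provisional nondominated points $q^1$ and $q^2$ on either side of the constraint level zero. It is finite, and for a feasible problem it finds a solution that violates the constraints by at most $\varepsilon/2$ [7, Lemma 9]. A feasible $\varepsilon$-minimal solution is guaranteed if the violation at $q^1$ exceeds $\varepsilon/2$ [7, Lemma 8], which cannot be relied on when a constraint is active.

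This leaves two questions. When can exact feasibility be guaranteed? And how many boxes are needed if the nondominated set is explored only near the constraint level zero?

### 1.2 Worst Case and Smoothed Complexity

For exact feasibility, the second question has no finite answer in the worst case.

*Example 1* Let the only constraint on an $n$-dimensional cube be $g(x)\le0$, where $g$ is a small constant $b>0$. A method that knows only a bound $L$ on the second derivatives has to exclude a feasible pocket of radius about $\sqrt{b/L}$ at every location. The number of boxes or evaluations is therefore of order at least $(L/b)^{n/2}$, whatever $\varepsilon$ is. A proof is given in Section 6.

One motivation in [7] is that the right-hand sides of constraints are often only estimates. This suggests a smoothed analysis in the sense of Spielman and Teng [19]: an arbitrary problem is perturbed slightly at random, and one bounds the expected effort for the perturbed problem. Random right-hand sides alone are not enough, because $b^{-n/2}$ is not integrable at zero for $n\ge2$. We show that it is enough to perturb the linear terms as well.

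### 1.3 Related Literature

Convergent upper bounds can be obtained from Mangasarian–Fromovitz directions [11] or from a restriction of the right-hand side. The latter idea was used by Mitsos [12] for semi-infinite programs and by Kirst and Füllner [10] in spatial branch and bound, and our upper bounding step is of this type. An approach through an improvement function is given in [18]. The convergence results in [10, 11, 18] rest on regularity assumptions.

For functions with Lipschitz gradients, $\varepsilon$-feasible and $\varepsilon$-optimal points can be found with $O(\varepsilon^{-n/2})$ evaluations, and this order is optimal [14, 23]. Vinod, Israel and Topcu [23] also note that exact feasibility can be arbitrarily expensive. For linearly constrained quadratic programs with $n$ negative eigenvalues, Vavasis [22] needs $O(\varepsilon^{-n/2})$ convex problems. The literature on the cluster problem [6, 8, 24] estimates the number of boxes near a minimal solution under growth conditions, with constants that depend on the instance. Regularity holds for almost all right-hand sides and linear objective terms if the functions are sufficiently smooth [20]. Example 1 shows that such a genericity statement does not imply a finite expected effort.

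Closest to our work is the smoothed analysis of binary and integer programs by Beier and Vöcking [4] and by Röglin and Vöcking [16]. They show that the optimal solution is usually separated from its competitors by a winner gap, a loser gap and a feasibility gap. The constraint violation at $q^1$ in [7] corresponds to their loser gap. In continuous problems these gaps typically vanish, so we bound a volume instead. For continuous problems, smoothed bounds are known for low-rank quasi-concave minimization over integral polytopes [9] and for local methods under random quadratic perturbations [5].

Our main proof shifts the noise by an amount that depends on the solution. This device appears in Ta-Shma's proof of the isolation lemma [21]. Neel, Roth, Vietri and Wu [13] combine it with a lifting to a sphere, for perturbed objectives over discrete sets. Volume products of polar bodies have been used for counting in polytope approximation [2]. Our lower bounds use the classical hidden-bump argument [14], in the instance-dependent form of [3].

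### 1.4 Contribution

Section 2 introduces the problem class and the perturbations. Section 3 contains the central inequality, Theorem 1. It bounds the volume of the set of points that are nearly feasible and not clearly beaten by a strictly feasible point. The inequality requires neither smoothness nor convexity.

In Section 4 we apply it to a branch-and-bound algorithm that solves two convex problems per box. Theorem 2 states that, under a common affine perturbation of magnitude $\sigma\le L$, the expected number of subdivisions is at most
$$\Big(\frac{86L}{\sigma}\Big)^{n/2}\Big(5+\log_2\frac{n(R+n\sigma+\varepsilon)}{\varepsilon}\Big),$$
where $R$ is the range of the objective. The output is an exactly feasible $\varepsilon$-minimal solution of the perturbed problem, or a proof that this problem is infeasible. As far as we know, this is the first bound on the expected effort for this task that needs no regularity assumption. Corollary 2 treats independent Gaussian perturbations.

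Section 5 shows that the trade-off curve around the constraint level zero can be approximated with a fixed relative accuracy at a cost of the same order in $\varepsilon$. Section 6 proves the lower bounds, and Section 7 discusses the limits of the results.

## 2 Definitions and Notations

Let $X=[-\frac12,\frac12]^n$ with $n\ge1$, and let $D\subseteq X\times\mathbb R^m$ with $m\ge0$ be nonempty and compact. Points of $D$ are written $u=(x,y)$. For continuous functions $f,g_1,\dots,g_r\colon D\to\mathbb R$ we consider
$$\min_{u\in D} f(u)\quad\text{s.t.}\quad G(u):=\max_{k=1,\dots,r}g_k(u)\le0. \tag{$P$}$$
The feasible set may be empty. We put $R:=\max_Df-\min_Df$.

**Definition 1** Let $\varepsilon>0$. A feasible solution $\bar u$ of $(P)$ is *$\varepsilon$-minimal* if $f(\bar u)<f(u)+\varepsilon$ for every feasible $u$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\kappa_n$ for its volume. Stirling's bound gives
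$$\kappa_n^2\le\frac1{\pi n}\Big(\frac{2\pi\mathrm e}{n}\Big)^n. \tag{1}$$
The polar of a set $V\subseteq\mathbb R^n$ is $V^\circ=\{d\mid d^Tw\le1\text{ for all }w\in V\}$. We use the Blaschke–Santaló inequality in the following form [17, Chapter 10]. If $V$ is compact and convex, has interior points, and has its centroid at the origin, then
$$\operatorname{vol}V\cdot\operatorname{vol}V^\circ\le\kappa_n^2. \tag{2}$$

### 2.1 The Counterpart and its Trade-off Function

Following [7], the *multiobjective counterpart* of $(P)$ is the problem of minimizing $(f,G)$ over $D$. The vectors $(f,G)(u)$ are its *outcomes*, and they are compared componentwise. All nondominated outcomes have the form $(v(t),t)$, where
$$v(t):=\min\{f(u)\mid u\in D,\ G(u)\le t\}$$
is the *trade-off function* and $\min\emptyset=+\infty$. The function $v$ is nonincreasing and may have jumps. The minimal value of $(P)$ is $v(0)$.

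### 2.2 Convex Underestimators

From Section 4 on we make the following assumption.

**Assumption 1** The set $D$ is convex, and a number $L>0$ is known such that $h(x,y)+\frac L2\|x\|^2$ is convex on $D$ for each $h\in\{f,g_1,\dots,g_r\}$.

Thus $n$ counts only the nonconvex variables. After rescaling the box, the setting of [7] is the case $m=0$, $D=X$, where $L$ is the largest $\alpha$BB parameter.

For a box $B=[\underline x,\overline x]\subseteq X$ let $D_B:=\{u\in D\mid x\in B\}$ and $\gamma_B(x):=\frac L2(x-\underline x)^T(\overline x-x)$. The $\alpha$BB underestimators $f_B:=f-\gamma_B$ and $G_B:=G-\gamma_B$ are convex on $D_B$. If $B$ is a cube with edge length $2^{-j}$, then on $D_B$
$$f-\delta_j\le f_B\le f,\qquad G-\delta_j\le G_B\le G,\qquad\text{where }\delta_j:=\frac{nL}{8}\,4^{-j}. \tag{3}$$
The trade-off function of the convexified counterpart is evaluated by solving the convex problem
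$$v_B(t):=\min\{f_B(u)\mid u\in D_B,\ G_B(u)\le t\}. \tag{$P_{B,t}$}$$
We assume that these problems are solved exactly and that minimal solutions are chosen by a fixed measurable rule.

### 2.3 Random Perturbations

We identify a vector $\omega=(a,b)\in\mathbb R^n\times\mathbb R$ with the affine function $\omega(x)=a^Tx+b$. The perturbed problem $(P^\omega)$ arises by adding $\omega(x)$ to $f$ and to every $g_k$. Its functions are denoted by $f^\omega$, $G^\omega$ and $v^\omega$. The set $D$ is not perturbed, so it may contain convex constraints and linear equations that must hold as given. Assumption 1 is preserved with the same $L$.

**Definition 2** Let $\sigma>0$. A random vector $\omega\in\mathbb R^{n+1}$ is a *$\sigma$-perturbation* if its entries are independent and each entry $\omega_i$ has the following properties.

(i) It has an even density that is nonincreasing on $[0,\infty)$ and bounded by $1/(2\sigma)$.

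(ii) It satisfies $\mathbb E|\omega_i|\le\sigma$.

The normal distribution $N(0,\sigma^2)$ and the uniform distribution on $[-\sigma,\sigma]$ both qualify. This model uses only $n+1$ random numbers. Section 4.4 reduces independent Gaussian perturbations of all functions to it.

## 3 Relations between Perturbed Problems and their Multiobjective Counterparts

Assumption 1 is not needed in this section. We study the points that cannot be excluded when function values are known only up to an error $\delta$.

**Definition 3** For $\delta>0$, the *undecided set* of $(P^\omega)$ is
$$Z_\delta(\omega):=\{x\mid \text{there is }u=(x,y)\in D\text{ with }G^\omega(u)\le\delta\text{ and }f^\omega(u)\le v^\omega(-\delta)+2\delta\}.$$
With $\rho:=\sqrt{8\delta/\sigma}$ we also define $W_\delta(\omega):=X\cap(\operatorname{conv}Z_\delta(\omega)+\rho\mathbb B)$.

The corner point $(v^\omega(-\delta)+2\delta,\ \delta)$ plays the role of the point $\bar p$ in [7]. Both sets are compact and may be empty.

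All sets and maps below are Borel. Indeed, $\omega\mapsto v^\omega(-\delta)$ is lower semicontinuous, and $Z_\delta(\omega)$ depends on the pair $(\omega,v^\omega(-\delta))$ through a compact-valued map with closed graph. Convex hull, sum, intersection, volume and centroid are Borel operations on compact sets.

The first lemma is the only property of the optimization problem that the isolation inequality uses.

**Lemma 1** *Let $\omega,\omega'\in\mathbb R^{n+1}$. Then $\omega'(x)-\omega(x)\ge-2\delta$ for all $x\in Z_\delta(\omega)$, or $\omega(x')-\omega'(x')\ge-2\delta$ for all $x'\in Z_\delta(\omega')$.*

*Proof* Assume that the first statement fails at $x$ and the second at $x'$. Let $u$ and $u'$ be corresponding points of $D$. Then $G^{\omega'}(u)<G^\omega(u)-2\delta\le-\delta$, and hence $v^{\omega'}(-\delta)\le f^{\omega'}(u)$. It follows that
$$f^{\omega'}(u')\le v^{\omega'}(-\delta)+2\delta\le f^{\omega'}(u)+2\delta<f^\omega(u).$$
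Exchanging the roles of the two problems gives $f^\omega(u)<f^{\omega'}(u')$, a contradiction. ∎

We apply Lemma 1 to perturbations that differ by tangent planes of a paraboloid. For $z\in X$ let
$$\ell_z(x):=\frac\sigma2z^Tx-\frac\sigma4\|z\|^2.$$
Fix $\delta,s>0$ and put $\Omega:=\{\omega\mid\operatorname{vol}W_\delta(\omega)\ge s\}$. For $\omega\in\Omega$ let $c(\omega)$ be the centroid of $W_\delta(\omega)$, and let
$$W'(\omega):=\tfrac12\big(W_\delta(\omega)+c(\omega)\big)\subseteq W_\delta(\omega).$$
The next lemma says that few points $z$ lie deep inside a large set $W_\delta(\omega+\ell_z)$.

**Lemma 2** *For every $\omega\in\mathbb R^{n+1}$, the set $F(\omega):=\{z\in X\mid\omega+\ell_z\in\Omega,\ z\in W'(\omega+\ell_z)\}$ satisfies*
$$\operatorname{vol}F(\omega)\le2\,(2\rho^2)^n\kappa_n^2/s.$$

*Proof* Write $F=F(\omega)$. For $z\in F$ define
$$C(z):=\{z'\in\mathbb R^n\mid(z'-z)^T(z-w)\le\rho^2\text{ for all }w\in W_\delta(\omega+\ell_z)\}.$$
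We first show that
$$z'\in C(z)\quad\text{or}\quad z\in C(z')\qquad\text{for all }z,z'\in F. \tag{4}$$
Apply Lemma 1 to $\omega+\ell_z$ and $\omega+\ell_{z'}$. By symmetry we may assume that the first alternative holds. With $d:=z'-z$ we have
$$\ell_{z'}(x)-\ell_z(x)=-\frac\sigma2\Big(d^T(z-x)+\frac12\|d\|^2\Big).$$
Hence $d^T(z-x)+\frac12\|d\|^2\le4\delta/\sigma=\frac12\rho^2$ for all $x\in Z_\delta(\omega+\ell_z)$. This inequality is affine in $x$, so it extends to the convex hull. Every $w\in W_\delta(\omega+\ell_z)$ lies within distance $\rho$ of this hull, and therefore
$$d^T(z-w)\le\tfrac12\rho^2-\tfrac12\|d\|^2+\rho\|d\|\le\rho^2.$$
This proves (4).

Next we bound the volume of $C(z)$. Let $W=W_\delta(\omega+\ell_z)$, with centroid $c$. Since $z\in F$, we have $z=\frac12(w_1+c)$ for some $w_1\in W$. For every $w_2\in W$, the point $w=\frac12(w_1+w_2)$ belongs to $W$, and $z-w=\frac12(c-w_2)$. Thus $z'\in C(z)$ implies $(z-z')^T(w_2-c)\le2\rho^2$ for all $w_2\in W$. In other words, $C(z)\subseteq z-2\rho^2(W-c)^\circ$. By (2) and $\operatorname{vol}W\ge s$,
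$$\operatorname{vol}C(z)\le(2\rho^2)^n\kappa_n^2/s.$$

By (4), the set $\{(z,z')\in F\times F\mid z'\in C(z)\}$ and its mirror image under $(z,z')\mapsto(z',z)$ cover $F\times F$. Fubini's theorem gives
$$(\operatorname{vol}F)^2\le2\int_F\operatorname{vol}C(z)\,dz\le2\operatorname{vol}F\cdot(2\rho^2)^n\kappa_n^2/s.$$
As $\operatorname{vol}F\le1$ is finite, the claim follows. ∎

We can now prove the isolation inequality. Its right-hand side does not depend on $D$, $f$ or $G$.

**Theorem 1** *Let $\omega$ be a $\sigma$-perturbation. For all $\delta,s>0$,*
$$\mathbb P\big(\operatorname{vol}W_\delta(\omega)\ge s\big)\le\Big(\frac{684\,\delta}{n\sigma}\Big)^n\frac1{s^2}.$$

*Proof* Let $\varphi$ be the density of $\omega$, and let $\varphi_i$ be the density of one entry. For a compact interval $I$ of length $\lambda$ we have
$$\int_{\mathbb R}\sup_{t'\in I}\varphi_i(t+t')\,dt\le1+\frac{\lambda}{2\sigma}. \tag{5}$$
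Indeed, the values $t$ with $0\in t+I$ contribute at most $\lambda/(2\sigma)$. For the other values the supremum is attained at the endpoint of $t+I$ nearest to zero, and together they contribute $1$.

As $z$ runs through $X$, each linear coefficient of $\ell_z$ stays in $[-\sigma/4,\sigma/4]$, and its constant term stays in $[-n\sigma/16,0]$. Let $\bar\varphi$ be the product of the corresponding $n+1$ suprema from (5). Then
$$\varphi(\omega+\ell_z)\le\bar\varphi(\omega)\ \text{ for all }z\in X,\qquad\int\bar\varphi\le\Big(\frac54\Big)^n\Big(1+\frac n{32}\Big).$$

Let $\mathcal A:=\{(\omega,z)\mid\omega\in\Omega,\ z\in W'(\omega)\}$. For $\omega\in\Omega$ we have $\operatorname{vol}W'(\omega)\ge2^{-n}s$. For each fixed $z$ we substitute $\omega+\ell_z$ for $\omega$, which is a translation. This gives
$$\begin{aligned}2^{-n}s\,\mathbb P(\Omega)&\le\int_X\int\mathbf 1_{\mathcal A}(\omega,z)\,\varphi(\omega)\,d\omega\,dz\\&=\int_X\int\mathbf 1_{\mathcal A}(\omega+\ell_z,z)\,\varphi(\omega+\ell_z)\,d\omega\,dz\le\int\bar\varphi(\omega)\operatorname{vol}F(\omega)\,d\omega.\end{aligned}$$
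With Lemma 2, the identity $5\rho^2=40\delta/\sigma$, and (1) we obtain
$$\mathbb P(\Omega)\le2\Big(1+\frac n{32}\Big)\frac{(5\rho^2)^n\kappa_n^2}{s^2}\le\frac{2(1+n/32)}{\pi n}\Big(\frac{80\pi\mathrm e\,\delta}{n\sigma}\Big)^n\frac1{s^2}.$$
The first factor on the right is less than $1$, and $80\pi\mathrm e<684$. ∎

Theorem 1 also yields an estimate that is polynomial in the dimension.

**Corollary 1** *Let $\omega$ be a $\sigma$-perturbation and $\delta,s>0$. The probability that $Z_\delta(\omega)$ contains points $x,x'$ with $\|x-x'\|_\infty\ge s$ is at most $684\,n\delta/(\sigma s^2)$.*

*Proof* Fix a coordinate $i$. Condition on the coefficients $a_k$ with $k\ne i$, absorb the terms $a_kx_k$ into $f$ and $G$, and regard these $x_k$ as part of $y$. By Theorem 1 in dimension one, the projection of $Z_\delta(\omega)$ onto the $i$-th axis has diameter at least $s$ with probability at most $684\delta/(\sigma s^2)$. Now sum over $i$. ∎

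For $D\subseteq\{-\frac12,\frac12\}^n$ and $s=1$, this says that usually at most one solution is undecided when $\delta$ is small compared with $\sigma/n$. That is a statement of the same kind as the gap lemmas in [4].

Theorem 1 will control the number of boxes of each size. The next lemma will control how small the boxes become. It shows that a large drop of the trade-off function near zero is unlikely. From now on,
$$M:=R+n\sigma+\varepsilon.$$

**Lemma 3** *Let $\omega$ be a $\sigma$-perturbation and $\delta,\varepsilon>0$. The event*
$$v^\omega(\delta)<+\infty\quad\text{and}\quad v^\omega(-\delta)\ge v^\omega(\delta)+\varepsilon-2\delta \tag{6}$$
*has probability at most $4\delta M/(\sigma\varepsilon)$.*

*Proof* Since $M\ge\sigma$, we may assume $4\delta\le\varepsilon$. Fix $a$. We have $v^{(a,b)}(t)=b+v^{(a,0)}(t-b)$. The function
$$\psi(t):=\min\Big\{v^{(a,0)}(t),\ \max_Df^{(a,0)}+\frac\varepsilon2\Big\}$$
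is nonincreasing, and its values lie in an interval of length at most $R+\|a\|_1+\varepsilon/2$. Therefore
$$\int_{\mathbb R}\big(\psi(-\delta-b)-\psi(\delta-b)\big)\,db\le2\delta\Big(R+\|a\|_1+\frac\varepsilon2\Big).$$
The integrand is nonnegative. It is at least $\varepsilon/2$ whenever (6) holds, including the case $v^\omega(-\delta)=+\infty$. The density of $b$ is at most $1/(2\sigma)$, so the conditional probability of (6) is at most $2\delta(R+\|a\|_1+\varepsilon/2)/(\sigma\varepsilon)$. Taking the expectation and using $\mathbb E\|a\|_1\le n\sigma$ finishes the proof. ∎

## 4 A Counterpart $\alpha$BB Algorithm with Exact Feasibility

We now impose Assumption 1. The algorithm is deterministic and does not know $\sigma$. We describe it for $(P)$ and then apply it to $(P^\omega)$. Like the method of [7], it works on both sides of the constraint level zero. Unlike that method, it examines constraint levels that are tied to the size of the boxes.

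### 4.1 Branching, Bounds and Discarding Test

The algorithm proceeds in rounds $j=0,1,\dots$. In round $j$ the working list $\mathcal L_W$ consists of cubes with edge length $2^{-j}$. A *subdivision* replaces one cube by its $2^n$ subcubes of half the edge length.

For each cube $B$ we evaluate $v_B$ at two points. The value $v_B(0)$ is the usual lower bound. By (3), a minimal solution of $(P_{B,-\delta_j})$ is feasible for $(P)$, so it provides an upper bound.

The tolerance $\varepsilon$ enters the termination rule but not the discarding test. Discarding with a tolerance could remove the strictly feasible points on which Lemma 5 relies.

### 4.2 The Algorithm

**Algorithm 1** Counterpart $\alpha$BB algorithm for $(P)$

**INPUT:** $(P)$, $L$, $\varepsilon>0$

**OUTPUT:** an $\varepsilon$-minimal solution $u_{\min}$, or "infeasible"

1. Set $\mathcal L_W\leftarrow\{X\}$, $UB\leftarrow+\infty$ and $j\leftarrow0$.
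2. For each $B\in\mathcal L_W$ solve $(P_{B,0})$ and $(P_{B,-\delta_j})$. If the second problem yields a minimal solution $u$ with $f(u)<UB$, set $u_{\min}\leftarrow u$ and $UB\leftarrow f(u)$.
3. Discard each $B\in\mathcal L_W$ with $v_B(0)=+\infty$ or $v_B(0)>UB$.
4. If $v_B(0)>UB-\varepsilon$ for all remaining $B$, stop. Return $u_{\min}$ if $UB<+\infty$, and "infeasible" otherwise.
5. Subdivide each $B\in\mathcal L_W$, set $j\leftarrow j+1$, and go to step 2.

**Lemma 4** *If Algorithm 1 stops, its output is correct.*

*Proof* By (3), $u_{\min}$ is feasible whenever it is defined. Let $u$ be feasible. It belongs to $D_B$ for a discarded or a remaining cube $B$, and $v_B(0)\le f(u)<+\infty$. Since $UB$ never increases, steps 3 and 4 give $f(u)>UB-\varepsilon$ in both cases. Hence $u_{\min}$ is $\varepsilon$-minimal if $UB$ is finite, and no feasible $u$ exists otherwise. ∎

The next lemma connects the algorithm with Section 3.

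**Lemma 5** *Apply Algorithm 1 to $(P^\omega)$. Every cube that is subdivided in round $j$ meets $Z_{\delta_j}(\omega)$. If there is such a cube, then (6) holds with $\delta=\delta_j$.*

*Proof* We omit the superscript $\omega$ and write $\delta=\delta_j$. We claim that after step 2
$$UB\le v(-\delta)+\delta. \tag{7}$$
We may assume that $v(-\delta)$ is finite and attained at $u^*$. If $u^*$ lies over a cube that was discarded earlier, then $UB<f(u^*)$, as $u^*$ is feasible. Otherwise $u^*\in D_B$ for some $B\in\mathcal L_W$, and $v_B(-\delta)\le f(u^*)$. By (3), the computed minimal solution $u$ of $(P_{B,-\delta})$ then satisfies $f(u)\le f(u^*)+\delta$. This proves (7).

Now let $B$ be subdivided. Then $v_B(0)$ is finite and at most $UB$. By (3) and (7), a minimal solution $u$ of $(P_{B,0})$ satisfies
$$G(u)\le\delta,\qquad f(u)\le v_B(0)+\delta\le v(-\delta)+2\delta.$$
So $B$ meets $Z_\delta(\omega)$. Since the algorithm did not stop, one of these cubes even has $v_B(0)\le UB-\varepsilon$. For this cube the same estimate gives $v(\delta)\le f(u)\le v(-\delta)+2\delta-\varepsilon$, which is (6). ∎

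### 4.3 The Number of Subdivisions

**Theorem 2** *Let Assumption 1 hold, let $\omega$ be a $\sigma$-perturbation with $\sigma\le L$, and let $\varepsilon>0$. Put $A:=(86L/\sigma)^{n/2}$. With probability one, Algorithm 1 applied to $(P^\omega)$ stops with an $\varepsilon$-minimal solution of $(P^\omega)$ or with the correct answer "infeasible". The number $N$ of subdivisions satisfies*
$$\mathbb EN\le A\Big(5+\log_2\frac{nM}\varepsilon\Big).$$
*For every $p\in(0,1)$, with probability at least $1-p$,*
$$N\le\frac A{\sqrt p}\Big(5+2\log_2\frac{nM}{\varepsilon p}\Big).$$
*The algorithm solves $2(1+2^nN)$ convex problems.*

*Proof* Let $N_j$ be the number of subdivisions in round $j$, with $N_j=0$ if this round is not reached. A cube of round $j$ has diameter $\sqrt n\,2^{-j}$. Because $\sigma\le L$, this is at most $\sqrt{8\delta_j/\sigma}$. By Lemma 5, all subdivided cubes therefore lie in $W_{\delta_j}(\omega)$, and $2^{-jn}N_j\le\operatorname{vol}W_{\delta_j}(\omega)$. Theorem 1 gives, for all $s>0$,
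$$\mathbb P(N_j\ge s)\le\Big(\frac{684\,\delta_j}{n\sigma}\Big)^n\frac{4^{jn}}{s^2}\le\frac{A^2}{s^2}.$$
This bound does not depend on $j$. For every event $H$ it implies
$$\mathbb E[N_j\mathbf 1_H]\le\int_0^\infty\min\{\mathbb P(H),A^2/s^2\}\,ds=2A\sqrt{\mathbb P(H)}. \tag{8}$$

Let $j_0$ be the smallest integer with $4^{j_0}>86L/\sigma$. The rounds $j<j_0$ contribute at most $\sum_{j<j_0}2^{jn}\le2A$ subdivisions. Since $\delta_{j_0}<n\sigma/688$, Lemmas 3 and 5 give
$$\mathbb P(N_{j_0+i}>0)\le4^{-i}\,\frac{nM}{172\,\varepsilon}\qquad\text{for }i\ge0. \tag{9}$$

Let $i_0:=\lceil\log_4(nM/\varepsilon)\rceil$. For $i<i_0$, (8) gives $\mathbb EN_{j_0+i}\le2A$. For $i\ge i_0$ we use (8) with $H=\{N_{j_0+i}>0\}$, and (9) gives $\mathbb EN_{j_0+i}\le\frac2{13}A\,2^{i_0-i}$. Thus
$$\mathbb EN\le2A+2Ai_0+\tfrac4{13}A\le A\Big(5+\log_2\frac{nM}\varepsilon\Big).$$
Every round that does not stop makes a subdivision. So the algorithm stops almost surely, and Lemma 4 applies.

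For the tail bound let $i_1:=\lceil\log_4(nM/(\varepsilon p))\rceil\ge1$. By (9), the probability that a subdivision occurs in round $j_0+i_1$ or later is at most $p/172$. Let $H$ be the event that $\sum_{0\le i<i_1}N_{j_0+i}>3Ai_1/\sqrt p$. Summing (8) over these rounds gives
$$\frac{3Ai_1}{\sqrt p}\,\mathbb P(H)\le2Ai_1\sqrt{\mathbb P(H)},$$
so $\mathbb P(H)\le4p/9$. Outside both events we have $N\le2A+3Ai_1/\sqrt p$, which implies the stated bound.

Finally, $1+2^nN$ cubes are generated, and each of them requires two convex problems. ∎

Up to a factor $C^n$, the number $A$ is the size of a uniform grid whose relaxation error equals $n\sigma$, the order of the noise. Each further binary digit of accuracy thus costs, in expectation, about as much as one pass over this fixed grid.

*Remark 1* The proofs use the underestimators only through (3). Theorem 2 therefore holds for every bounding scheme with continuous convex underestimators that satisfy (3) for some $L\ge\sigma$. This includes $\alpha$BB underestimators with smaller parameters for individual functions or boxes.

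### 4.4 Independent Perturbations

**Corollary 2** *Let Assumption 1 hold and $0<\tau\le L$. Add affine functions $\xi_0,\xi_1,\dots,\xi_r$ of $x$ to $f,g_1,\dots,g_r$, where all $(r+1)(n+1)$ coefficients are independent with distribution $N(0,\tau^2)$. Then Algorithm 1 solves the perturbed problem almost surely, and*
$$\mathbb EN\le\Big(\frac{86L\sqrt{r+1}}\tau\Big)^{n/2}\Big(5+\log_2\frac{n(R+2n\tau+\varepsilon)}\varepsilon\Big).$$

*Proof* The mean $\omega:=\frac1{r+1}\sum_{k=0}^r\xi_k$ is a Gaussian $\sigma$-perturbation with $\sigma=\tau/\sqrt{r+1}$. It is independent of the family of differences $\xi_k-\omega$. Condition on these differences, absorb them into the functions, and apply Theorem 2. The range of the objective grows by at most the $1$-norm of the linear part of $\xi_0-\omega$, whose expectation is at most $n\tau$. Jensen's inequality for the logarithm completes the proof. ∎

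For fixed $n$, the expected number of convex problems is hence polynomial in $r$, $L/\tau$ and $\log(2+(R+\tau)/\varepsilon)$, whatever the number $m$ of convex variables.

## 5 Trade-off Information

A second aim of [7] is to show the decision maker what is gained or lost by moving the constraint level. We now approximate the nondominated set with an error proportional to the distance from level zero. The method is a multiobjective $\alpha$BB algorithm in the spirit of [15], restricted to a window of constraint levels that shrinks from round to round.

The list $\mathcal L_{PNS}$ stores those computed outcomes that are not dominated by another computed outcome. We put
$$U(t):=\min\{q_1\mid q\in\mathcal L_{PNS},\ q_2\le t\},$$
so that $U\ge v$.

**Algorithm 2** Trade-off information

**INPUT:** $(P)$, $L$, $\varepsilon>0$, an integer $K\ge1$

**OUTPUT:** $\mathcal L_{PNS}$

1. Set $\mathcal L_W\leftarrow\{X\}$, $\mathcal L_{PNS}\leftarrow\emptyset$ and $j\leftarrow0$.
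2. For each $B\in\mathcal L_W$ and $i=-K-1,\dots,K$ solve $(P_{B,i\delta_j})$. Update $\mathcal L_{PNS}$ with the outcomes of the minimal solutions found.
3. If $\delta_j\le\varepsilon$, stop.
4. Keep $B$ if, for some $i\in\{-K,\dots,K-1\}$, the value $v_B((i+1)\delta_j)$ is finite and at most $U(i\delta_j)$. Discard all other cubes.
5. Subdivide each $B\in\mathcal L_W$, set $j\leftarrow j+1$, and go to step 2.

**Theorem 3** *Let Assumption 1 hold.*

*(i) For every outcome $q$ with $|q_2|\le KnL/8$, the output of Algorithm 2 contains an outcome $\bar q$ with*
$$\bar q\le q+\max\{2\varepsilon,\ 8|q_2|/K\}\,(1,1).$$

*(ii) Let $\omega$ be a $\sigma$-perturbation with $\sigma\le L$, and let $\varepsilon\le n\sigma$. The expected number of subdivisions of Algorithm 2 on $(P^\omega)$ is at most*
$$2\Big(\frac{129L}\sigma\Big)^{n/2}\Big(1+K\log_2\frac{n\sigma}\varepsilon\Big).$$

*Proof* We show by induction that, at the start of round $j$, every point attaining $v(t)$ with $|t|\le4K\delta_j$ lies over a cube of $\mathcal L_W$. This is clear for $j=0$. Let $u\in D_B$ attain $v(t)$, where $B$ is a cube of round $j$ and $|t|\le4K\delta_{j+1}=K\delta_j$. Choose $i\in\{-K,\dots,K-1\}$ with $i\delta_j\le t\le(i+1)\delta_j$. Then
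$$v_B((i+1)\delta_j)\le f(u)=v(t)\le v(i\delta_j)\le U(i\delta_j).$$
So $B$ is kept, which completes the induction.

Now let $|t|\le4K\delta_j$ with $v(t)<+\infty$, and let $i\in\{-K-1,\dots,K\}$ satisfy $t\le i\delta_j$. Some $B\in\mathcal L_W$ has $v_B(i\delta_j)\le v(t)$. By (3), from step 2 of round $j$ on, the list $\mathcal L_{PNS}$ contains an outcome
$$\bar q\le\big(v(t)+\delta_j,\ (i+1)\delta_j\big). \tag{10}$$

(i) Put $t=q_2$, so that $v(t)\le q_1$ and $|t|\le K\delta_0$. Let $j$ be the last executed round with $|t|\le K\delta_j$. Then $\delta_j\le\max\{\varepsilon,4|t|/K\}$. With $i=\lceil t/\delta_j\rceil$, (10) gives $\bar q\le q+2\delta_j(1,1)$.

(ii) Let $B$ be kept in round $j$ because of the index $i$. Applying (10) with the index $i-1$ and $t=(i-1)\delta_j$ gives $U(i\delta_j)\le v((i-1)\delta_j)+\delta_j$. Hence a minimal solution $u$ of $(P_{B,(i+1)\delta_j})$ satisfies
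$$G(u)\le(i+2)\delta_j,\qquad f(u)\le v((i-1)\delta_j)+2\delta_j.$$
So $B$ meets the undecided set with $\delta=\frac32\delta_j$ of the problem whose constraint function is $G-(i+\frac12)\delta_j$.

Put $A':=(129L/\sigma)^{n/2}$. As in (8), the expected number of such cubes is at most $2A'$ for each $i$, and thus at most $4KA'$ per round. The rounds with $4^j\le129L/\sigma$ contribute at most $2A'$ subdivisions in total. Every other round with a subdivision has $\varepsilon<\delta_j<n\sigma/1032$, and there are at most $\log_4(n\sigma/\varepsilon)$ such rounds. Adding up gives the bound. ∎

## 6 Lower Bounds

### 6.1 Box Methods and Oracle Methods

In this section $D=X\times Y$ with a box $Y\subseteq\mathbb R^m$. Let $\mathcal C_L$ be the class of problems in which every function is the sum of a linear function of $y$ and a twice continuously differentiable function of $x$ whose Hessians have spectral norm at most $L$. These problems satisfy Assumption 1.

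A method either returns a feasible solution, whose objective value we call $UB$, or it declares infeasibility, and then $UB:=+\infty$. A method that does not stop has infinite cost.

**Definition 4**

(i) A *box method* stops with a finite cover of $X$ by boxes $B\subseteq X$, each of which satisfies $v_B(0)=+\infty$ or $v_B(0)>UB-\varepsilon$. Here $v_B$ uses the parameter $L$, as in Section 2.2. The cost is the number of boxes.

(ii) An *oracle method* is deterministic and knows $D$, $L$ and the coefficients of $y$. It queries points $x\in X$ and receives the values and derivatives of all functions there. Whenever it stops on a problem in $\mathcal C_L$, it returns an $\varepsilon$-minimal solution or correctly declares infeasibility. The cost is the number of queries, where the returned point counts as queried.

A box method may use boxes of any shape, and it may know a minimal solution in advance. Algorithm 1 is a box method of cost at most $1+2^nN$.

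Algorithm 1 also has an oracle version on $\mathcal C_L$. As underestimator of each function, take its linear Taylor polynomial at the center of the cube, minus $\delta_j$. Then (3) holds with $2L$ in place of $L$, and two queries per cube suffice. By Remark 1, Theorem 2 and Corollary 2 apply with $2L$.

**Lemma 6** *Suppose that a box method or an oracle method stops with cost $T$ on a problem in $\mathcal C_{L/2}$. Then there is a set $Q\subseteq X$ with $|Q|\le2^nT$ such that*
$$\frac L{12}\operatorname{dist}(x,Q)^2\le\max\{f(u)-v(0)+\varepsilon,\ G(u)\}\qquad\text{for all }u=(x,y)\in D. \tag{11}$$

*Proof* Fix $u$ and put $\theta:=\max\{f(u)-UB+\varepsilon,\ G(u)\}$. As $UB\ge v(0)$, it suffices to bound the left-hand side of (11) by $\theta$.

For a box method let $Q$ be the set of all vertices of the cover, and let $B$ be a box that contains $x$. If $\gamma_B(x)\ge\theta$, then $u$ is feasible for $(P_{B,0})$ with value at most $UB-\varepsilon$, which is excluded. Hence
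$$\theta>\gamma_B(x)\ge\frac L2\sum_{i=1}^n\min\{x_i-\underline x_i,\ \overline x_i-x_i\}^2\ge\frac L2\operatorname{dist}(x,Q)^2.$$

For an oracle method let $Q$ be the set of queries. Its answer is correct, so $\theta>0$. Assume that $\varrho:=\sqrt{12\theta/L}<\operatorname{dist}(x,Q)$. The function
$$x'\mapsto\theta\max\{0,\ 1-\|x'-x\|^2/\varrho^2\}^3$$
is twice continuously differentiable and vanishes near $Q$. Its Hessians have norm at most $6\theta/\varrho^2=L/2$. Subtract it from $f$ and from every $g_k$. The new problem belongs to $\mathcal C_L$, and the method gives the same answer with the same $UB$. But $u$ is now feasible with objective value at most $UB-\varepsilon$, so this answer is wrong. ∎

### 6.2 Test Instances

**Test instance 1** Let $m=0$, $r=1$, $f(x)=4\sigma\|x\|^2$ and $g_1(x)=-n\sigma$.

**Test instance 2** Let $m=r$, $Y=[-\bar y,\bar y]^r$ and $\sigma=\tau/\sqrt{r+1}$, with
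$$f(x,y)=4\sigma\|x\|^2+\sum_{k=1}^ry_k,\qquad g_k(x,y)=4\sigma\|x\|^2-y_k.$$

**Test instance 3** Let $m=0$, $r=1$, $f(x)=0$ and $g_1(x)=\beta$ for a constant $\beta$.

**Theorem 4** *Let $c_0=1/14000$. The following statements hold for every box method and every oracle method.*

*(i) Let $L\ge384\sigma$ and $\varepsilon\le\sigma/4$. Under any $\sigma$-perturbation of Test instance 1, the expected cost is at least*
$$\frac14\Big(\frac{c_0L}\sigma\Big)^{n/2}\ln\frac\sigma{4\varepsilon}.$$

*(ii) Under the same conditions with $\sigma=\tau/\sqrt{r+1}$, the same bound holds for Test instance 2 with the perturbations of Corollary 2, provided that $\bar y$ is large enough. The choice of $\bar y$ does not depend on $\varepsilon$.*

*(iii) Let $0<p\le2^{-n-1}$ and $\varepsilon\le\sigma p^{1/n}$. Under any $\sigma$-perturbation of Test instance 3 with $\beta=-n\sigma$, the cost is at least $(c_0L/\sigma)^{n/2}/\sqrt p$ with probability at least $p$.*

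*(iv) Let $n\ge2$ and let $(a,b)$ be a $\sigma$-perturbation. In Test instance 3 with $\beta=0$, add $a^Tx$ to the objective but only $b$ to the constraint. Then the expected cost is infinite.*

*Proof* By Markov's inequality, $\mathbb P(|a_i|\le2\sigma)\ge\frac12$ for each $i$.

(i) With probability at least $2^{-n-1}$ we have $\|a\|_\infty\le2\sigma$ and $b\le0$. Then all of $X$ is feasible, and the minimal solution $x^*=-a/(8\sigma)$ has $\|x^*\|_\infty\le\frac14$. If the method stops, (11) reads
$$\frac L{12}\operatorname{dist}(x,Q)^2\le4\sigma\|x-x^*\|^2+\varepsilon\qquad\text{for all }x\in X. \tag{12}$$
The shell $\{x\mid\sqrt{\varepsilon/(4\sigma)}\le\|x-x^*\|\le\frac14\}$ is contained in $X$. On this shell, (12) gives $\operatorname{dist}(x,Q)\le\lambda\|x-x^*\|$ with $\lambda:=\sqrt{96\sigma/L}\le\frac12$.

With respect to the measure $\|x-x^*\|^{-n}dx$, the shell has mass $\frac n2\kappa_n\ln(\sigma/(4\varepsilon))$. Fix $w\in Q$ and let $d=\|w-x^*\|$. Every $x$ with $\|x-w\|\le\lambda\|x-x^*\|$ satisfies
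$$\|x-x^*\|\ge\frac d{1+\lambda},\qquad\|x-w\|\le\frac{\lambda d}{1-\lambda}.$$
The points of the shell with this property therefore have mass at most $\kappa_n(3\lambda)^n$. It follows that
$$|Q|\ge\frac12\Big(\frac L{864\sigma}\Big)^{n/2}\ln\frac\sigma{4\varepsilon}.$$
The cost is at least $2^{-n}|Q|$. Multiplying by the probability $2^{-n-1}$ proves (i), since $16\cdot864<14000$.

(ii) Let $\omega=(a,b)$ be the mean of the $\xi_k$. Put $\Psi(x):=4\sigma\|x\|^2+\omega(x)$ and $x^*:=-a/(8\sigma)$. The $r+1$ perturbed functions add up to $(r+1)\Psi(x)$, so $v(0)\ge(r+1)\Psi(x^*)$. For $x\in X$ define
$$\theta(x):=\Psi(x)-\Psi(x^*)=4\sigma\|x-x^*\|^2,\qquad y_k(x):=4\sigma\|x\|^2+\xi_k(x)-\theta(x).$$
At $(x,y(x))$ every perturbed constraint has the value $\theta(x)$, and the perturbed objective has the value $(r+1)\Psi(x^*)+\theta(x)$.

Choose $\bar y$ so large that, with probability at least $1-2^{-n-1}$, we have $y(x)\in Y$ for all $x\in X$. With probability at least $2^{-n-1}$, this event and $\|a\|_\infty\le2\sigma$ occur together. Then (11) implies (12), and we conclude as in (i).

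(iii) Let $\eta:=4\sigma(2p)^{1/n}$, so that $\varepsilon\le\eta\le2\sigma$. The function $t\mapsto\mathbb P(|a_i|\le t)$ is concave on $[0,\infty)$, and hence $\mathbb P(|a_i|\le\eta)\ge\eta/(4\sigma)$. Thus $\|a\|_\infty\le\eta$ and $b\le0$ hold together with probability at least $p$.

In this case all of $X$ is feasible, and the right-hand side of (11) is at most $2n\eta$. So the balls of radius $\sqrt{24n\eta/L}$ around the points of $Q$ cover $X$. By (1), $|Q|\ge(L/(48\pi\mathrm e\,\eta))^{n/2}$. The cost is therefore at least
$$2^{-n}\Big(\frac L{192\pi\mathrm e\,\sigma}\Big)^{n/2}\frac1{\sqrt{2p}}\ge\Big(\frac{c_0L}\sigma\Big)^{n/2}\frac1{\sqrt p},$$
because $8\cdot192\pi\mathrm e<14000$.

(iv) For $b>0$ the problem is infeasible, and the right-hand side of (11) equals $b$. Comparing volumes shows that the cost is at least $2^{-n}\kappa_n^{-1}(L/(12b))^{n/2}$. This also proves the claim in Example 1. The density of $b$ is bounded away from zero near the origin, so the expectation diverges for $n\ge2$. ∎

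By (i) and (ii), the coefficients of $\log(1/\varepsilon)$ in Theorem 2 and Corollary 2 are optimal up to a factor $C^n$ when $L\ge384\sigma$. By (iii), the exponent of $p$ in Theorem 2 cannot be improved. By (iv), the linear terms of the constraints cannot be left unperturbed.

## 7 Conclusions

Under a random affine perturbation of the data, exact feasibility and global $\varepsilon$-minimality can be certified with an expected number of convex problems that is logarithmic in $1/\varepsilon$. For small $\sigma$, the coefficient of the logarithm is $(L/\sigma)^{n/2}$ up to a factor $C^n$. The reason lies in the multiobjective counterpart: the solutions whose outcomes remain undecided near the constraint level zero occupy little volume, whatever the functions are.

These guarantees concern the perturbed problem. They count exactly solved convex problems rather than bit operations, and they apply to Algorithms 1 and 2, not to the method of [7] as stated there. We have not optimized the constants or carried out numerical tests. Nonconvex equations are not covered, since the perturbation turns a pair of opposite inequalities into a slab or an empty set. Finally, the lower bound for independent perturbations uses $r$ convex variables, and we do not know whether the factor $\sqrt{r+1}$ is necessary when $m=0$.
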